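\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\e}{\textnormal{e}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\allowdisplaybreaks

\begin{document}
\title{Neural Collapse under Hard-Negative Sampling\\ on Balanced and Imbalanced Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse (NC) is the optimal feature geometry of contrastive learning when the classes are balanced and the negatives are drawn uniformly. Hard-negative sampling instead prefers negatives that resemble the anchor, and without labels these often belong to the anchor's own class. Jiang, Nguyen, Aeron and Ishwar asked for a tight lower bound on the resulting loss, and whether NC attains it. In this paper, we answer both questions for the InfoNCE loss with any number of negatives, any temperature, and any log-concave hardening function. When the class-wise averaged loss is minimal, the features collapse to equiangular class centers, whose angle minimizes an explicit function of one variable. Under exponential hardening, this structure is standard NC exactly up to a critical hardness; beyond it, unit-norm centers contract into a cone. We then find the minimizers of the globally averaged loss for arbitrary class sizes under strong hardening. There, with unit-norm features, any imbalance makes within-class collapse suboptimal. Finally, for supervised worst-case negatives, we prove that standard NC is optimal if and only if the class frequencies satisfy Landau's inequalities for tournament scores.
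\end{abstract}

\section{Introduction}
Neural collapse (NC) \citep{papyan2020} is the arrangement in which all features of a class coincide and the class centers are the vertices of a regular simplex centered at the origin, also called a simplex equiangular tight frame (ETF). It was found in classification, and it also governs contrastive learning. On balanced datasets, NC minimizes the supervised contrastive loss \citep{graf2021} and, in the latent class model of \citet{arora2019}, the unsupervised one \citep{awasthi2022,jiang2023}.

On imbalanced datasets, the optimal features still collapse within each class \citep{awasthi2022,nguyen2026}. The angles between the centers, however, depend on the class sizes \citep{nguyen2026,vock2026}, and minority classes may merge \citep{fang2021,nguyen2026}. Averaging inside each class first removes this dependence \citep{zhu2022,li2026}. \citet{li2026} also analyzed class-wise averaged losses in an open-set scenario. They kept the norm of the global feature mean as a parameter of their lower bound, and obtained a one-parameter family of equiangular structures that ends at the ETF.

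In practice, negatives are often chosen to be hard, that is, similar to the anchor, although very hard negatives can make training degenerate \citep{schroff2015}. \citet{robinson2021} proposed to tilt the distribution of negatives exponentially in their similarity. In the limit of infinite hardness, with the anchor's class excluded, they reduced the optimal geometry to a weighted packing problem, and noted that it had been solved only for uniform weights. \citet{jiang2023} allowed general hardening functions. For equiprobable classes, they proved that NC stays optimal when labels keep the anchor's class out of the negatives. For hard unsupervised contrastive learning (HUCL), they proved that hardening cannot decrease the loss, and pointed out that same-class negatives make the optimum depend on the hardness. They left open the derivation of a tight lower bound for HUCL, and the question of whether it is attained exactly at NC.

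In this paper, we solve this problem for the InfoNCE loss and all log-concave hardening functions. Like \citet{li2026}, we average class-wise, bound the loss of every sample by one common affine function (a device already used by \citealp{zhu2021}), and leave the global mean free. Their open-set structures, which are only intermediate stages in their setting, turn out to be the global minimizers of HUCL. The obstacle is that the sampling distribution moves with the features, so the loss is neither convex nor monotone in the similarities. We overcome it with a two-point reduction (Lemma~\ref{lem:two}) and by proving that the reduced loss is convex wherever it decreases (Lemma~\ref{lem:shape}). The same tools give results for arbitrary class sizes.

\section{Preliminaries}
Let $\mathcal D=\bigcup_{k=1}^K\mathcal D_k$ be a dataset with $K\ge2$ classes, possibly latent, of sizes $n_k=|\mathcal D_k|\ge1$. Each sample $\bm X$ has a feature $\bm x\in\mathbb R^d$ with $\|\bm x\|\le1$. The features are free variables, and $\mathcal F=\bigcup_k\mathcal F_k$ collects them with multiplicity. We assume $d\ge K$ throughout; the lower bounds themselves hold for every $d$. We write
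\[
\bar{\bm x}_k=\frac1{n_k}\sum_{\bm x\in\mathcal F_k}\bm x,\qquad
\tilde{\bm x}=\frac1K\sum_{k=1}^K\bar{\bm x}_k,\qquad
\Delta=\frac K{K-1}.
\]

\subsection{Hard-negative sampling}
A hardening function is a non-decreasing function $\eta:[-1,1]\to[0,\infty)$. We assume that
\begin{equation}
\eta\text{ is log-concave, right-continuous, and positive at some }t<1. \tag{H}
\end{equation}
Examples are the exponential $\e^{\beta t}$, the powers $(1+t)^\beta$ with $\beta>0$, and the thresholds $\mathbf 1\{t\ge t_0\}$ with $-1\le t_0<1$.

Fix class weights $\pi_k>0$ with $\sum_k\pi_k=1$. For an anchor with feature $\bm x$, a sample of class $j$ with feature $\bm y$ is drawn as a negative with probability
\begin{equation}
\frac{\pi_j}{n_j}\frac{\eta(\bm x^\top\bm y)}{Z(\bm x)},\qquad
Z(\bm x)=\sum_{j=1}^K\frac{\pi_j}{n_j}\sum_{\bm y\in\mathcal F_j}\eta(\bm x^\top\bm y).
\label{eq:sampling}
\end{equation}
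The anchor's own class is not excluded. We consider only features for which every $Z(\bm x)$ is positive, which is automatic if $\eta>0$ or if the features have unit norm.

\subsection{Contrastive losses}
For $m\ge1$ negatives, a scale factor $\gamma>0$ and a constant $\alpha>0$, the InfoNCE function is
\begin{equation}
\psi(u_1,\dots,u_m)=\log\Big(\alpha+\sum_{i=1}^m\e^{\gamma u_i}\Big).
\label{eq:psi}
\end{equation}
The loss of an anchor $\bm x\in\mathcal F_k$ and the loss on the dataset are
\begin{equation}
L_{\rm hard}(\bm x)=\E\,\psi\big(\bm x^\top(\bm y_1-\bm x_{\rm p}),\dots,\bm x^\top(\bm y_m-\bm x_{\rm p})\big),\qquad
f_{\rm hard}(\mathcal F)=\sum_{k=1}^K\frac{\pi_k}{n_k}\sum_{\bm x\in\mathcal F_k}L_{\rm hard}(\bm x).
\label{eq:loss}
\end{equation}
Here the positive $\bm x_{\rm p}$ is uniform on $\mathcal F_k$, the negatives $\bm y_i$ follow Eq.~(\ref{eq:sampling}), and all are independent.

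The weights $\pi_k=n_k/\sum_jn_j$ give the \emph{globally averaged} loss, which is the HUCL loss of \citet{jiang2023} with class-conditionally independent positives. The weights $\pi_k=1/K$ give the \emph{class-wise averaged} loss. The two agree on balanced datasets. Theorems~\ref{thm:main}, \ref{thm:critical}, \ref{thm:ball} and \ref{thm:other} also hold, with the same proofs, when averages over the $\mathcal D_k$ are replaced by expectations under class distributions with disjoint supports, and ``all samples'' by ``almost all''.

\subsection{NC and equiangular structures}
For a gap $\delta\in[0,\Delta]$, consider unit-norm features that collapse to centers with
\begin{equation}
\bar{\bm x}_k^\top\bar{\bm x}_j=1-\delta=-\frac1{K-1}+\frac K{K-1}\|\tilde{\bm x}\|^2,\qquad\forall j\ne k.
\label{eq:family}
\end{equation}
This is the open-set family of \citet{li2026}. \emph{Standard NC} is its endpoint $\delta=\Delta$, where $\tilde{\bm x}=\bm0$. For $\delta<\Delta$, the centers lie on a cone around $\tilde{\bm x}$.

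In this structure, a negative for an anchor of a class of weight $\rho$ comes from that same class with probability
\begin{equation}
\theta_\rho(\delta)=\frac{\rho\,\eta(1)}{\rho\,\eta(1)+(1-\rho)\,\eta(1-\delta)}.
\label{eq:theta}
\end{equation}
Let $G(\theta,\delta)=\E\,\psi(U_1,\dots,U_m)$, where the $U_i$ are independent, equal to $0$ with probability $\theta$ and to $-\delta$ otherwise. The loss of the anchor is then
\begin{equation}
F_\rho(\delta)=G\big(\theta_\rho(\delta),\delta\big),\qquad
G(\theta,\delta)=\sum_{i=0}^m\binom mi\theta^i(1-\theta)^{m-i}\log\big(\alpha+i+(m-i)\e^{-\gamma\delta}\big).
\label{eq:F}
\end{equation}
These formulas define $F_\rho$ on all of $[0,2]$. By Lemma~\ref{lem:line}, it has a unique minimizer $\delta^\star(\rho)\in(0,2]$.

For equiprobable classes, Theorems 1 and 3 of \citet{jiang2023} give $f_{\rm hard}\ge G(1/K,\Delta)$, the loss of NC without hardening. This bound does not depend on $\eta$.

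\section{Main Results}
\subsection{Neural Collapse under Hard Negatives}
A larger gap makes a negative from another class cheaper. It also makes such a negative less likely to be drawn, and its place is taken by a sample of the anchor's own class. Our first theorem shows that this trade-off alone determines the optimum. No gain is possible from spreading a class or from using unequal angles.

\begin{theorem}\label{thm:main}
Let $\pi_k=1/K$ for all $k$, let the class sizes be arbitrary, and let $\eta$ satisfy {\rm(H)}. Put $\delta_0=\min\{\delta^\star(1/K),\Delta\}$. Then
\begin{equation}
\min_{\mathcal F}f_{\rm hard}(\mathcal F)=\min_{0\le\delta\le\Delta}F_{1/K}(\delta)=F_{1/K}(\delta_0).
\label{eq:bound}
\end{equation}
The minimum is attained if and only if, for some $p\le1$ with $\eta(p-\delta_0)/\eta(p)=\eta(1-\delta_0)/\eta(1)$,
\begin{itemize}
\item (collapse) $\bm x=\bar{\bm x}_k$ for all $\bm x\in\mathcal F_k$ and all $k$,
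\item (equiangular) $\|\bar{\bm x}_k\|^2=p$ and $\bar{\bm x}_k^\top\bar{\bm x}_j=p-\delta_0$ for all $j\ne k$.
\end{itemize}
If $\delta^\star(1/K)\ge\Delta$, the minimizers are exactly standard NC. If $\delta^\star(1/K)<\Delta$, standard NC is not a minimizer, and the unit-norm minimizers are the structures in Eq.~(\ref{eq:family}) with $\|\tilde{\bm x}\|^2=1-\delta_0/\Delta>0$.
\end{theorem}
\begin{proof}
See Section~\ref{app:main} of the Appendix.
\end{proof}

The value in Eq.~(\ref{eq:bound}) strictly exceeds the earlier bound $G(1/K,\Delta)$ unless $\eta$ is constant on $[-\frac1{K-1},1]$. For a threshold $\eta(t)=\mathbf 1\{t\ge t_0\}$, the function $F_\rho$ decreases on $[0,1-t_0]$ and equals $F_\rho(0)$ afterwards. Hence the optimal unit-norm centers have inner product $\max\{t_0,-\frac1{K-1}\}$.

Some hypothesis on $\eta$ is needed. Suppose that $\eta$ is strictly log-convex and that $F_{1/K}$ is minimized on $[0,\Delta]$ at some $\delta<\Delta$. Then an ETF shrunk to gap $\delta$ draws fewer same-class negatives than the cone, and so it violates Eq.~(\ref{eq:bound}).

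\subsubsection{The Critical Hardness}
For exponential hardening, the two cases of Theorem~\ref{thm:main} are separated by one value of $\beta$.

\begin{theorem}\label{thm:critical}
Let $\pi_k=1/K$ and $\eta(t)=\e^{\beta t}$ with $\beta\ge0$. The equation $F'_{1/K}(\Delta)=0$ has a unique solution $\beta=\beta_{\rm c}$, and standard NC minimizes $f_{\rm hard}$ if and only if $\beta\le\beta_{\rm c}$. Moreover,
\[
\beta_\infty\le\beta_{\rm c}<\frac{1+\log K}{\Delta},\qquad \lim_{m\to\infty}\beta_{\rm c}=\beta_\infty,
\]
where $\beta_\infty$ is the unique positive solution of
\begin{equation}
\beta\,(\e^{\gamma\Delta}-1)=\gamma\big(1+(K-1)\e^{-\beta\Delta}\big).
\label{eq:betainf}
\end{equation}
For $\beta>\beta_{\rm c}$, all unit-norm minimizers satisfy $\bar{\bm x}_k^\top\bar{\bm x}_j\ge1-(1+\log K)/\beta$.
\end{theorem}
\begin{proof}
See Section~\ref{app:critical} of the Appendix.
\end{proof}

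At a fixed scale factor, $\beta_{\rm c}$ therefore grows like $\log K$. As $\beta\to\infty$, all class centers approach a common point, although they remain distinct for every finite $\beta$.

\subsection{Hard Negatives on Imbalanced Datasets}
Class-wise averaging on an imbalanced dataset requires labels. Without them, the weights $\pi_k$ are the class frequencies, and each class prefers its own gap
\[
\delta_k=\delta^\star(\pi_k).
\]
Under strong hardening, all of these preferences can be met at once. Write $\pi_{\min}=\min_k\pi_k$.

\begin{theorem}\label{thm:ball}
Let the weights be arbitrary, and let $\eta(t)=\e^{\beta t}$ with $\beta>1+\log(1/\pi_{\min})$. Then every $\delta_k$ is less than $1$, $\pi_k>\pi_j$ implies $\delta_k<\delta_j$, and
\begin{equation}
\min_{\mathcal F}f_{\rm hard}(\mathcal F)=\sum_{k=1}^K\pi_kF_{\pi_k}(\delta_k).
\label{eq:imb}
\end{equation}
The minimum is attained if and only if
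\begin{itemize}
\item (collapse) $\bm x=\bar{\bm x}_k$ for all $\bm x\in\mathcal F_k$ and all $k$,
\item (equal inner products) $\bar{\bm x}_k^\top\bar{\bm x}_j=c$ and $\|\bar{\bm x}_k\|^2=c+\delta_k$ for all $j\ne k$, for some constant $c$.
\end{itemize}
The possible constants are $-\big(\sum_k1/\delta_k\big)^{-1}\le c\le1-\max_k\delta_k$.
\end{theorem}
\begin{proof}
See Section~\ref{app:imb} of the Appendix.
\end{proof}

Thus the majority classes have the shorter centers, and no two classes merge. If the features must have unit norm, a class can shorten its center only by spreading out. The next theorem shows that this does happen.

\begin{theorem}\label{thm:sphere}
In the setting of Theorem~\ref{thm:ball}, suppose that the weights are not all equal, $d\ge K+1$, and $n_k\ge2$ for all $k$. Restrict the features to unit norm.
\begin{itemize}
\item (no collapse) No configuration in which every class collapses is a local minimizer of $f_{\rm hard}$.
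\item (variances) Keep the weights and $\beta,\gamma,\alpha,m$ fixed, and let $d$ and all $n_k$ tend to infinity. Then the minimum tends to the value in Eq.~(\ref{eq:imb}). The within-class variances $v_k=1-\|\bar{\bm x}_k\|^2$ of the global minimizers satisfy $v_k-v_j\to\delta_j-\delta_k$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{app:imb} of the Appendix.
\end{proof}

Without hardening, collapse is optimal for all class frequencies in this model \citep{awasthi2022}. A known way to prevent it is to add a self-supervised term that distinguishes samples of one class \citep{lee2025}. In Theorem~\ref{thm:sphere}, the positives carry no information beyond the class, and the spreading comes only from hard negatives and imbalance.

\subsection{Extensions to Other Losses}
\citet{jiang2023} allow any function $\psi$ that is convex and non-decreasing in each argument. For such a function, we define $f_{\rm hard}$, $G=\E\,\psi(U_1,\dots,U_m)$ and $F_\rho$ as before.

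\begin{theorem}\label{thm:other}
\leavevmode
\begin{itemize}
\item (triplet loss) Let $\psi=\sum_i\max\{u_i+a,0\}$ with $a>0$, let $\pi_k=1/K$, and let $\eta$ satisfy {\rm(H)}. Then $\min f_{\rm hard}=\min_{[0,\Delta]}F_{1/K}$.
\item (general loss) Let $\psi$ be convex and non-decreasing in each argument, let the weights be arbitrary, and let $\eta(t)=\e^{\beta t}$ with $\beta\ge1+\log(1/\pi_{\min})$. Then $\min f_{\rm hard}=\sum_k\pi_k\min_{[0,1]}F_{\pi_k}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{app:ext} of the Appendix.
\end{proof}

When labels exclude the anchor's class, hardness can restore symmetry. For a differentiable, convex and strictly increasing $\phi:\mathbb R\to\mathbb R$, define the worst-case loss
\[
f_{\rm wc}(\mathcal F)=\sum_{k=1}^K\frac{\pi_k}{n_k^2}\sum_{\bm x,\bm x_{\rm p}\in\mathcal F_k}\phi\Big(\max_{j\ne k}\max_{\bm y\in\mathcal F_j}\bm x^\top\bm y-\bm x^\top\bm x_{\rm p}\Big).
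\]
The choices $\phi(u)=\log(1+Q\e^{\gamma u})$ with $Q>0$, and $\phi(u)=\gamma u$, are the two worst-case objectives of \citet{robinson2021}. The second leads to their weighted packing problem.

\begin{theorem}\label{thm:landau}
Standard NC minimizes $f_{\rm wc}$ if and only if
\begin{equation}
\sum_{k\in S}\pi_k\ge\frac{|S|(|S|-1)}{K(K-1)},\qquad\forall S\subseteq\{1,\dots,K\}.
\label{eq:landau}
\end{equation}
In that case, every minimizer is standard NC.
\end{theorem}
\begin{proof}
See Section~\ref{app:ext} of the Appendix.
\end{proof}

Eq.~(\ref{eq:landau}) is the condition of \citet{landau1953} on tournament scores, in the fractional form of \citet{moon1963}. It says that every pair of classes can divide one common weight between its two members so that class $k$ collects $\pi_k$. Ties among the hardest negatives allow such a division, and it gives all pairs equal weight, as class-wise averaging does. For $K=3$ the condition is $\max_k\pi_k\le2/3$. For any $K$, it holds when $\pi_k$ is proportional to $k$.

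\section{Numerical Illustration}
We train no networks; the numbers in this section are evaluations of the formulas as $m\to\infty$. Table~\ref{tab:beta} lists the critical hardness. It increases slowly with $K$ and falls quickly with the scale factor.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\hline
 & $K=3$ & $K=10$ & $K=100$\\
\hline
$\gamma=1$ & $0.54$ & $1.4$ & $3.1$\\
$\gamma=2$ & $0.25$ & $0.98$ & $2.6$\\
$\gamma=10$ & $9.2\times10^{-6}$ & $0.0015$ & $0.039$\\
\hline
\end{tabular}
\caption{The solution $\beta_\infty$ of Eq.~(\ref{eq:betainf}), to two significant digits.}
\label{tab:beta}
\end{table}

By Lemma~\ref{lem:exp}, the limiting gap, when less than $2$, solves $\beta(\e^{\gamma\delta}-1)=\gamma\big(1+\frac{1-\rho}{\rho}\e^{-\beta\delta}\big)$. For $\gamma=1$ and $\beta=10$, it is about $0.20$, $0.35$ and $0.52$ at $\rho=0.1$, $0.01$ and $0.001$. With $100$ balanced classes, the optimal unit-norm centers thus have inner product about $0.65$, compared with $-1/99$ under standard NC.

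\section{Conclusion}
This paper determines the minimum and all minimizers of the class-wise averaged InfoNCE loss under log-concave hard-negative sampling, which includes HUCL with equiprobable classes. The features collapse to equiangular centers, and under exponential hardening these form standard NC exactly up to a critical hardness. For the globally averaged loss under strong hardening, the majority classes have shorter centers, and unit-norm features no longer collapse.

Our results do not cover unequal weights at intermediate hardness, general convex losses at low hardness, hardening functions that are not log-concave or that couple the negatives, or the minimizers for $d<K$. They concern the loss in Eq.~(\ref{eq:loss}), including the dependence of the sampling distribution on the features. An algorithm that treats this distribution as fixed at each step does not follow the gradient of that loss, and we make no claim about its limit.

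\section*{Appendix: Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}
Each proof is followed by the new lemmas that it needs. No lemma depends on a theorem.

\subsection{Basics}
The function $\psi$ in Eq.~(\ref{eq:psi}) is strictly convex, and strictly increasing in each argument. Put $\ell(u)=\psi(u,\dots,u)$, so that $F_\rho(0)=\ell(0)$. For $\delta>0$, $G(\theta,\delta)$ is strictly increasing in $\theta$.

Besides Jensen's inequality, we use Chebyshev's association inequality in the following form. If a probability measure $\nu$ has mean $p$ and $\omega\ge0$ is non-decreasing, then
\begin{equation}
\int(t-p)\,\omega(t)\dd\nu=\int(t-p)\big(\omega(t)-\omega(p)\big)\dd\nu\ge0.
\label{eq:cheb}
\end{equation}
That is, reweighting by a non-decreasing function cannot lower the mean.

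For an anchor $\bm x\in\mathcal F_k$, let $\nu_0$ be the distribution of $\bm x^\top\bm y$ for $\bm y$ uniform on $\mathcal F_k$. Let $\nu_1$ be its distribution when $\bm y$ is uniform on a class $j\ne k$ chosen with probability $\pi_j/(1-\pi_k)$. With these measures and $\rho=\pi_k$, the quantity $L$ of Lemma~\ref{lem:two} equals $L_{\rm hard}(\bm x)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Put $\rho=1/K$ and $F=F_\rho$. By Lemma~\ref{lem:line}, there is a constant $c\ge0$ with $c(\Delta-\delta_0)=0$ such that
\begin{equation}
F(\delta)>F(\delta_0)-c(\delta-\delta_0),\qquad\forall\delta\in[0,2]\setminus\{\delta_0\}.
\label{eq:line}
\end{equation}
In particular, $\delta_0$ is the unique minimizer of $F$ on $[0,\Delta]$. Since $\theta_\rho\ge\rho$, Jensen's inequality gives
\[
F(\delta_0)\ge\ell\big(-(1-\rho)\delta_0\big)\ge\ell(0)-(1-\rho)\ell'(0)\delta_0.
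\]
Together with Eq.~(\ref{eq:line}) at $\delta=0$, this yields
\begin{equation}
\ell(0)>F(\delta_0)+c\,\delta_0\qquad\text{and}\qquad c\le(1-\rho)\ell'(0).
\label{eq:slope}
\end{equation}

For $\bm x\in\mathcal F_k$, the means of $\nu_0$ and $\nu_1$ differ by
\[
\bar\delta(\bm x)=\bm x^\top\bar{\bm x}_k-\frac1{K-1}\sum_{j\ne k}\bm x^\top\bar{\bm x}_j .
\]
We claim that all anchors obey the same affine bound,
\begin{equation}
L_{\rm hard}(\bm x)\ge F(\delta_0)-c\big(\bar\delta(\bm x)-\delta_0\big).
\label{eq:affine}
\end{equation}
There are three cases.
\begin{itemize}
\item If $\bar\delta(\bm x)<0$, then Lemma~\ref{lem:two}(a) and the convexity of $\ell$ give $L_{\rm hard}(\bm x)\ge\ell(0)-(1-\rho)\ell'(0)\bar\delta(\bm x)$. By Eq.~(\ref{eq:slope}), the claim holds strictly.
\item If $\bar\delta(\bm x)\ge0$ and $L_{\rm hard}(\bm x)\ge\ell(0)$, the claim again holds strictly by Eq.~(\ref{eq:slope}).
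\item If $L_{\rm hard}(\bm x)<\ell(0)$, then Lemma~\ref{lem:two}(b) gives $\delta\in(0,\bar\delta(\bm x)]$ with $L_{\rm hard}(\bm x)\ge F(\delta)$. The claim follows from Eq.~(\ref{eq:line}) and $c\ge0$. Equality forces $\delta=\delta_0$, and forces $\nu_0$ and $\nu_1$ to be the point masses at $\bm x^\top\bar{\bm x}_k$ and $\bm x^\top\bar{\bm x}_k-\delta_0$.
\end{itemize}

The class-wise average of $\bar\delta$ does not involve the class sizes:
\[
\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{\bm x\in\mathcal F_k}\bar\delta(\bm x)
=\Delta\Big(\frac1K\sum_{k=1}^K\|\bar{\bm x}_k\|^2-\|\tilde{\bm x}\|^2\Big)\le\Delta .
\]
Averaging Eq.~(\ref{eq:affine}) therefore gives $f_{\rm hard}\ge F(\delta_0)-c(\Delta-\delta_0)=F(\delta_0)$. The matrix $\delta_0\bm I+(1-\delta_0)\bm 1\bm 1^\top$ is positive semidefinite because $0<\delta_0\le\Delta$. So the structure in Eq.~(\ref{eq:family}) with gap $\delta_0$ exists in $\mathbb R^d$, and it attains the bound.

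At a minimizer, Eq.~(\ref{eq:affine}) is an equality for all anchors. Hence $\bm x^\top(\bm y-\bar{\bm x}_k)=0$ for all $\bm x,\bm y\in\mathcal F_k$. Subtracting the average over $\bm x$ gives $(\bm x-\bar{\bm x}_k)^\top(\bm y-\bar{\bm x}_k)=0$. The mean square of this expression is the squared Frobenius norm of the class covariance matrix, so the class collapses.

The condition on $\nu_1$ now reads $\bar{\bm x}_k^\top\bar{\bm x}_j=\|\bar{\bm x}_k\|^2-\delta_0$ for $j\ne k$. By symmetry, all $\|\bar{\bm x}_k\|^2$ have one value $p$. The loss of such a configuration is
\[
G\Big(\frac{\rho\,\eta(p)}{\rho\,\eta(p)+(1-\rho)\,\eta(p-\delta_0)},\ \delta_0\Big),
\]
which equals $F(\delta_0)$ exactly under the stated condition on $p$. Finally, $\|\tilde{\bm x}\|^2=p-\delta_0/\Delta$. If $\delta_0=\Delta$, this forces $p=1$ and $\tilde{\bm x}=\bm0$. If $\delta_0<\Delta$, standard NC has loss $F(\Delta)>F(\delta_0)$.
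\end{proof}

\begin{lemma}[Two-point reduction]\label{lem:two}
Let $\eta$ satisfy {\rm(H)} and let $\rho\in(0,1)$. Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$ with means $p$ and $p-\bar\delta$. Put $Z_i=\int\eta\dd\nu_i$, assume that $Z=\rho Z_0+(1-\rho)Z_1>0$, and define
\[
q=\frac{\eta\cdot\big(\rho\nu_0+(1-\rho)\nu_1\big)}{Z},\qquad L=\E\,\psi(t_1-t_+,\dots,t_m-t_+),
\]
where $t_+\sim\nu_0$ and $t_i\sim q$ are independent.
\begin{itemize}
\item[(a)] $L\ge\ell(-(1-\rho)\bar\delta)$.
\item[(b)] If $L<\ell(0)$, there is $\delta\in(0,\bar\delta]$ with $L\ge F_\rho(\delta)$. Equality requires $\nu_0$ and $\nu_1$ to be the point masses at $p$ and $p-\delta$.
\end{itemize}
The two inequalities hold for every $\psi$ that is convex and non-decreasing in each argument.
\end{lemma}
\begin{proof}
Let $\bar t$ be the mean of $q$. Jensen's inequality, applied first to $t_+$ and then to the $t_i$, gives
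\begin{equation}
L\ge\Phi:=\E\,\psi(t_1-p,\dots,t_m-p)\ge\ell(\bar t-p).
\label{eq:phi}
\end{equation}
By Eq.~(\ref{eq:cheb}), $\bar t\ge p-(1-\rho)\bar\delta$. This proves (a).

Now let $L<\ell(0)$, so that $\bar t<p$. Since $\int(t-p)\eta\dd\nu_0\ge0$, we must have $\int(t-p)\eta\dd\nu_1<0$. Thus $Z_1>0$, and the probability measure $q_1=\eta\nu_1/Z_1$ has a mean $r<p$. Put $\delta=p-r$. Eq.~(\ref{eq:cheb}) gives $r\ge p-\bar\delta$, so $0<\delta\le\bar\delta$.

\emph{The weight of the other classes.} The measure $q_1$ is carried by the interval $\{\eta>0\}$, on which $1/\eta$ is convex by (H). Hence $\eta(r)>0$ and $1/\eta(r)\le\int\eta^{-1}\dd q_1\le1/Z_1$. That is,
\begin{equation}
Z_1\le\eta(r).
\label{eq:Z1}
\end{equation}

\emph{The weight of the anchor's class.} Put $A=\delta^{-1}\int(t-r)\eta\dd\nu_0$. We show that
\begin{equation}
A\ge Z_0\qquad\text{and}\qquad A\ge\frac{\eta(1)\,\eta(r)}{\eta(1-\delta)}.
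\label{eq:A}
\end{equation}
The first inequality is Eq.~(\ref{eq:cheb}). For the second, define
\[
H(t)=\begin{cases}(t-r)\,\eta(r),&-1\le t\le r,\\[1mm]
(t-r)\,\dfrac{\eta(1)\,\eta(r)}{\eta(1+r-t)},&r\le t\le1.\end{cases}
\]
Then $H(t)\le(t-r)\eta(t)$. For $t\le r$ this is the monotonicity of $\eta$. For $t\ge r$ it is the inequality $\eta(t)\eta(1+r-t)\ge\eta(r)\eta(1)$, which follows from log-concavity. On $[r,1]$, $H$ is a product of two non-negative, non-decreasing convex functions, so it is convex. It also lies above the line $(t-r)\eta(r)$ there. Hence $H$ is convex on $[-1,1]$, and $\delta A\ge\int H\dd\nu_0\ge H(p)$. This is the second inequality.

\emph{Merging into two points.} Put $\theta=\rho A/Z$. Since $q_1$ has mean $r$, we have $\bar t-r=\theta\delta$, and so $\theta<1$. By Eqs.~(\ref{eq:Z1}) and (\ref{eq:A}),
\begin{equation}
\theta\ge\frac{\rho A}{\rho A+(1-\rho)\eta(r)}\ge\theta_\rho(\delta).
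\label{eq:thetabound}
\end{equation}
Moreover, $A\ge Z_0$ gives $1-\theta\le(1-\rho)Z_1/Z$, which is the weight of $q_1$ in $q$. We may therefore write $q=(1-\theta)q_1+\theta q'$ with a probability measure $q'$. The identity $\bar t-r=\theta\delta$ shows that $q'$ has mean $p$. Condition on the component from which each $t_i$ is drawn, and apply Jensen's inequality:
\begin{equation}
\Phi\ge G(\theta,\delta)\ge G\big(\theta_\rho(\delta),\delta\big)=F_\rho(\delta).
\label{eq:merge}
\end{equation}

So far only the convexity and monotonicity of $\psi$ were used. Suppose now that $\psi$ is given by Eq.~(\ref{eq:psi}) and that $L=F_\rho(\delta)$. Strict convexity in Eq.~(\ref{eq:phi}) makes $\nu_0$ a point mass, and in Eq.~(\ref{eq:merge}) it makes $q_1$ the point mass at $r$. Thus $Z_1=\eta(r)\nu_1(\{r\})$. Equality in Eq.~(\ref{eq:thetabound}) requires $Z_1=\eta(r)$, so $\nu_1(\{r\})=1$.
\end{proof}

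\begin{lemma}[Convexity wherever the loss decreases]\label{lem:shape}
Let $\sigma(u)=1/(1+\e^{-u})$, $b_0\in\mathbb R$ and $b\ge0$. For $\delta\ge0$, put $\hat F(\delta)=G(\sigma(b_0+b\delta),\delta)$. Then $\hat F''(\delta)>0$ whenever $\hat F'(\delta)\le0$. Consequently, there is $\hat\delta\in(0,\infty]$ such that $\hat F'<0$ and $\hat F''>0$ on $[0,\hat\delta)$, while $\hat F'>0$ on $(\hat\delta,\infty)$.
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$ and put $z=\e^{-\gamma\delta}\le1$. Let $B$ be binomial with parameters $m-1$ and $\theta$, and define
\begin{equation}
V=(m-1)z+(1-z)B,\qquad J(w)=\E\frac1{\alpha+w+V}.
\label{eq:J}
\end{equation}
Differentiating with respect to one negative at a time gives the partial derivatives
\begin{equation}
G_\theta=m\int_z^1J(w)\dd w\ge0,\qquad G_\delta=-m\gamma z(1-\theta)J(z)<0.
\label{eq:Gder}
\end{equation}
Also $G_{\delta\delta}>0$, since the Hessian of $\psi$ is positive definite.

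Let $\E_w$ denote the expectation under the binomial law reweighted by $1/(\alpha+w+V)$. Then
\[
\partial_\theta\log J(w)=\frac{\E_wB-(m-1)\theta}{\theta(1-\theta)}.
\]
For $w\ge z$, both $\alpha+z+V$ and $(\alpha+z+V)/(\alpha+w+V)$ are non-decreasing in $B$. By Eq.~(\ref{eq:cheb}), $(m-1)\theta\ge\E_zB$ and $\E_wB\ge\E_zB$. With $\kappa=-\partial_\theta\log J(z)$, this means
\begin{equation}
\kappa\ge0\qquad\text{and}\qquad\partial_\theta\log J(w)\ge-\kappa,\quad\forall w\ge z.
\label{eq:mlr}
\end{equation}
From Eq.~(\ref{eq:Gder}) we now get
\[
G_{\theta\theta}\ge-\kappa G_\theta,\qquad G_{\theta\delta}=-G_\delta\Big(\frac1{1-\theta}+\kappa\Big).
\]

Along $\theta=\sigma(b_0+b\delta)$, we have $\theta'=b\theta(1-\theta)\ge0$ and $\theta''=(\theta')^2\big(\frac1\theta-\frac1{1-\theta}\big)$. The hypothesis $\hat F'\le0$ says that $-G_\delta\ge\theta'G_\theta$. Therefore
\begin{align*}
\hat F''&=G_{\delta\delta}+2\theta'G_{\theta\delta}+(\theta')^2G_{\theta\theta}+\theta''G_\theta\\
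&\ge G_{\delta\delta}+(\theta')^2G_\theta\Big(\frac2{1-\theta}+2\kappa-\kappa+\frac1\theta-\frac1{1-\theta}\Big)\\
&=G_{\delta\delta}+(\theta')^2G_\theta\Big(\frac1{1-\theta}+\frac1\theta+\kappa\Big)>0.
\end{align*}
At $\delta=0$ we have $G_\theta=0$, so $\hat F'(0)<0$. Every zero of $\hat F'$ is a strict crossing from below, so there is at most one. Let $\hat\delta$ be this zero, or $\infty$ if there is none.
\end{proof}

\begin{lemma}[Supporting line]\label{lem:line}
Under {\rm(H)}, $F_\rho$ has a unique minimizer $\delta^\star$ on $[0,2]$, and $\delta^\star>0$. For $\delta_0=\min\{\delta^\star,\Delta\}$, there is $c\ge0$ with $c(\Delta-\delta_0)=0$ such that $F=F_\rho$ satisfies Eq.~(\ref{eq:line}).
\end{lemma}
\begin{proof}
We have $\theta_\rho=\sigma\circ\Lambda$ with $\sigma(\infty)=1$, where
\[
\Lambda(\delta)=\log\frac{\rho\,\eta(1)}{(1-\rho)\,\eta(1-\delta)}\in(-\infty,\infty].
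\]
By (H), $\Lambda$ is convex, non-decreasing, lower semicontinuous, and finite near $0$. Hence $F$ is lower semicontinuous and has a minimizer. Also $F(\delta)<F(0)$ exactly when $\delta>0$ and $\Lambda(\delta)<\infty$, so every minimizer has these two properties.

Let $\delta_1$ be an interior point of the interval $\{\Lambda<\infty\}$, and let $b_0+b\delta$ be a supporting line of $\Lambda$ at $\delta_1$. Then $b\ge0$, and the function $\hat F$ of Lemma~\ref{lem:shape} satisfies
\[
\hat F\le F\ \text{ on }[0,2],\qquad\hat F(\delta_1)=F(\delta_1).
\]
Suppose that $\delta'<\delta''$ are both minimizers, and take $\delta_1$ between them. Lemma~\ref{lem:shape} gives $F(\delta_1)<\max\{\hat F(\delta'),\hat F(\delta'')\}\le\min F$, which is impossible. So the minimizer is unique.

If $\delta^\star\le\Delta$, take $c=0$. Otherwise take $\delta_1=\Delta$. Then $\hat F(\delta^\star)\le F(\delta^\star)<\hat F(\Delta)$, so $\Delta<\hat\delta$ and $c=-\hat F'(\Delta)>0$. Up to $\hat\delta$, the function $\hat F$ is strictly convex, so away from $\Delta$ it lies strictly above its tangent at $\Delta$. Beyond $\hat\delta$, it increases while the tangent decreases. Since $F\ge\hat F$, Eq.~(\ref{eq:line}) follows.
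\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}\label{app:critical}
\begin{proof}
For exponential $\eta$, the function $F_\rho$ is itself of the form in Lemma~\ref{lem:shape}, with $b=\beta$. By Theorem~\ref{thm:main}, standard NC is therefore optimal if and only if $F'_{1/K}(\Delta)\le0$. By Lemma~\ref{lem:exp}, this means $R\le1$ at $\rho=1/K$ and $\delta=\Delta$. The same lemma shows that $R$ increases continuously and strictly from $0$ to $\infty$ with $\beta$, and that $R>1$ once $\beta\Delta\ge1+\log K$. This gives the unique value $\beta_{\rm c}$ and its upper bound.

The function $P(\beta)=\beta\,\theta_{1/K}(\Delta)(\e^{\gamma\Delta}-1)/\gamma$ is continuous, strictly increasing and independent of $m$. Eq.~(\ref{eq:betainf}) says that $P(\beta_\infty)=1$. By Eq.~(\ref{eq:Rbounds}),
\[
1\le P(\beta_{\rm c})\le1+\frac1{\alpha+m\e^{-\gamma\Delta}},
\]
which gives the lower bound and the limit. The last assertion follows from Lemma~\ref{lem:exp}(c).
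\end{proof}

\begin{lemma}\label{lem:exp}
Let $\eta(t)=\e^{\beta t}$, $\delta>0$, $z=\e^{-\gamma\delta}$ and $\theta=\theta_\rho(\delta)$. With $J$ as in Eq.~(\ref{eq:J}), $F'_\rho(\delta)$ has the sign of $R-1$, where
\[
R=\frac{\beta\theta}{\gamma z}\int_z^1\frac{J(w)}{J(z)}\dd w .
\]
For $\beta>0$, the following statements hold.
\begin{itemize}
\item[(a)] $R$ is strictly increasing in $\beta$ and in $\rho$.
\item[(b)] We have
\begin{equation}
\max\Big\{\delta,\ \frac{\alpha+mz}{\alpha+mz+1}\cdot\frac{\e^{\gamma\delta}-1}{\gamma}\Big\}\le\frac R{\beta\theta}\le\frac{\e^{\gamma\delta}-1}{\gamma}.
\label{eq:Rbounds}
\end{equation}
\item[(c)] If $\beta\delta\ge1+\log(1/\rho)$, then $R\ge\beta\theta\delta>1$. Hence $\delta^\star(\rho)\le(1+\log(1/\rho))/\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:Gder}), $F'_\rho=G_\delta+\beta\theta(1-\theta)G_\theta=-G_\delta\,(R-1)$. By Eq.~(\ref{eq:mlr}), $J(w)/J(z)$ is non-decreasing in $\theta$. Since $\theta$ is strictly increasing in $\beta$ and in $\rho$, (a) follows.

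For $z\le w\le1$, the bound $V\ge(m-1)z$ gives
\[
\max\Big\{\frac zw,\ \frac{\alpha+mz}{\alpha+mz+1}\Big\}\le\frac{\alpha+z+V}{\alpha+w+V}\le1 .
\]
The same bounds then hold for $J(w)/J(z)$, and integration gives (b). Under the hypothesis of (c),
\[
\frac1\theta=1+\frac{1-\rho}{\rho}\e^{-\beta\delta}\le1+\frac{1-\rho}{\e}<1+\log\frac1\rho\le\beta\delta.\qedhere
\]
\end{proof}

\subsection{Theorems on Imbalanced Datasets}\label{app:imb}
\begin{proof}[Proof of Theorem \ref{thm:ball}]
Lemma~\ref{lem:exp}(c) gives $\delta_k<1$. By Lemma~\ref{lem:shape}, $\delta_k$ is then the unique zero of $F'_{\pi_k}$. If $\pi_k>\pi_j$, Lemma~\ref{lem:exp}(a) gives $F'_{\pi_k}(\delta_j)>0$, so $\delta_k<\delta_j$.

Since $F_{\pi_k}(\delta_k)<\ell(0)$, Lemma~\ref{lem:two}(b) shows that
\begin{equation}
L_{\rm hard}(\bm x)\ge F_{\pi_k}(\delta_k),\qquad\forall\bm x\in\mathcal F_k,
\label{eq:anchor}
\end{equation}
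with equality only if $\nu_0$ and $\nu_1$ are the point masses at $\bm x^\top\bar{\bm x}_k$ and $\bm x^\top\bar{\bm x}_k-\delta_k$. Averaging gives the lower bound in Eq.~(\ref{eq:imb}). As in Section~\ref{app:main}, equality forces collapse and $\bar{\bm x}_k^\top\bar{\bm x}_j=\|\bar{\bm x}_k\|^2-\delta_k$ for all $j\ne k$. By symmetry, $\|\bar{\bm x}_k\|^2-\delta_k$ is a constant $c$. Conversely, every such configuration attains the bound, because $\eta(c)/\eta(c+\delta_k)=\e^{-\beta\delta_k}$ for every $c$.

The Gram matrix of the centers is $\operatorname{diag}(\delta_1,\dots,\delta_K)+c\,\bm 1\bm 1^\top$. It is positive semidefinite if and only if $1+c\sum_k1/\delta_k\ge0$. Its diagonal is at most $1$ if and only if $c\le1-\max_k\delta_k$. The value $c=0$ meets both conditions, so the bound is attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
\emph{No collapse.} Suppose that a collapsed unit-norm configuration is a local minimizer. Put $\delta_{kj}=1-\bar{\bm x}_k^\top\bar{\bm x}_j$, and take the numbers $a_{kj}$ and $\tau_k$ from Lemma~\ref{lem:var}. Define
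\[
A_k=\sum_{j\ne k}a_{kj},\qquad C_k=\frac12\sum_{j\ne k}(a_{kj}+a_{jk})(1-\delta_{kj}),\qquad\lambda_k=A_k-C_k .
\]
Since $\delta_{kj}=\delta_{jk}$, we have $\sum_k\lambda_k=\sum_k\sum_{j\ne k}a_{kj}\delta_{kj}$.

Since $d\ge K+1$, there is a unit vector $\bm e$ orthogonal to all centers. Fix $k$ and a function $\xi$ on $\mathcal D_k$ with mean $\bar\xi$ and mean square $1$. For small $\varepsilon>0$, give each $\bm X\in\mathcal D_k$ the unit-norm feature
\[
\sqrt{1-\varepsilon\,\xi(\bm X)^2}\ \bar{\bm x}_k+\sqrt\varepsilon\,\xi(\bm X)\,\bm e,
\]
and leave the other classes unchanged. In the notation of Lemma~\ref{lem:var}, $E_{kk}=\bar\xi^2-1$ and $E_{kj}=E_{jk}=-(1-\delta_{kj})/2$ for $j\ne k$. All other averages vanish. So the loss changes by
\[
\varepsilon\big[(1-\bar\xi^2)A_k-C_k\big]+O(\varepsilon^2).
\]
Since $n_k\ge2$, we can choose $\bar\xi=0$, which gives $\lambda_k\ge0$. The choice $\xi\equiv1$ gives $C_k\le0$, that is, $A_k\le\lambda_k$. Using $0<\tau_k<1$, we obtain
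\[
\sum_k\sum_{j\ne k}a_{kj}(\tau_k-\delta_{kj})=\sum_k\tau_kA_k-\sum_k\lambda_k\le\sum_k(\tau_k-1)\lambda_k\le0 .
\]
But $a_{kj}$ has the sign of $\tau_k-\delta_{kj}$, so every term on the left is non-negative. Hence $\delta_{kj}=\tau_k$ and $a_{kj}=0$ for all $j\ne k$. By symmetry, all these gaps have one value $\delta\in(0,1)$.

Now apply Eq.~(\ref{eq:var}) to the change that lowers, by $\varepsilon$, the similarities of the anchors in class $k$ to all other classes. This gives $\pi_kF'_{\pi_k}(\delta)=-A_k=0$. Therefore $\delta_k=\delta$ for every $k$. Since the weights are not all equal, this contradicts Theorem~\ref{thm:ball}.

\emph{Variances.} Let $s=\min\{d-K,n_1,\dots,n_K\}$, and take orthonormal vectors $\bm u_1,\dots,\bm u_K$, $\bm e_1,\dots,\bm e_s$. Split each class into $s$ groups, each containing at most a fraction $2/s$ of the class. Give the $i$-th group of class $k$ the feature $\sqrt{\delta_k}\,\bm u_k+\sqrt{1-\delta_k}\,\bm e_i$. For a fixed anchor, the similarities agree with those of the minimizer with $c=0$ in Theorem~\ref{thm:ball}, except on a fraction at most $2/s$ of each class. On the relevant ranges, $\psi$, $\eta$ and $1/\eta$ are bounded. So the loss of this configuration, and hence of every global minimizer, exceeds the value in Eq.~(\ref{eq:imb}) by at most $O(1/s)$.

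For an anchor in class $k$, $L_{\rm hard}(\bm x)$ is a weakly continuous function of the $K$ distributions of its similarities to the classes. These range over a compact space, the $K$-tuples of probability measures on $[-1,1]$. By Lemma~\ref{lem:two}, Eq.~(\ref{eq:anchor}) and its equality condition hold on this whole space. By compactness, for every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $d$ and the $n_k$, such that
\[
\big|\bm x^\top\bar{\bm x}_k-\bm x^\top\bar{\bm x}_j-\delta_k\big|\le\varepsilon+C_\varepsilon\big(L_{\rm hard}(\bm x)-F_{\pi_k}(\delta_k)\big),\qquad\forall j\ne k.
\]
Average over $\bm x\in\mathcal F_k$, let $s\to\infty$, and then let $\varepsilon\to0$. This shows that $\|\bar{\bm x}_k\|^2-\bar{\bm x}_k^\top\bar{\bm x}_j\to\delta_k$. Exchanging $j$ and $k$ and subtracting gives $v_k-v_j\to\delta_j-\delta_k$.
\end{proof}

\begin{lemma}[First variation]\label{lem:var}
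Let $\eta(t)=\e^{\beta t}$ with $\beta>1+\log(1/\pi_{\min})$. Consider a collapsed unit-norm configuration with gaps $\delta_{kj}=1-\bar{\bm x}_k^\top\bar{\bm x}_j$, and regard $f_{\rm hard}$ as a function of the array of similarities. There are numbers $\tau_k\in(0,1)$ and $a_{kj}$, with $a_{kj}$ of the same sign as $\tau_k-\delta_{kj}$, for which the following holds. If the similarity of each anchor $\bm X$ to each sample $\bm Y$ changes by $\varepsilon E(\bm X,\bm Y)+O(\varepsilon^2)$, then $f_{\rm hard}$ changes by
\begin{equation}
\varepsilon\sum_{k}\sum_{j\ne k}a_{kj}\,(E_{kj}-E_{kk})+O(\varepsilon^2),
\label{eq:var}
\end{equation}
where $E_{kj}$ is the average of $E$ over $\mathcal D_k\times\mathcal D_j$.
\end{lemma}
\begin{proof}
Fix $k$, and put $W=\sum_j\pi_j\e^{-\beta\delta_{kj}}$ and $q_j=\pi_j\e^{-\beta\delta_{kj}}/W$. Let $U_1,\dots,U_m$ be independent, each equal to $-\delta_{kj}$ for a class $j$ drawn with probability $q_j$. Define
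\[
g(u)=\E\,\psi(u,U_2,\dots,U_m),\qquad T=\E\,g(U_1),\qquad h(u)=g'(u)+\beta\big(g(u)-T\big).
\]
The average loss of class $k$ is a smooth function of the similarities. Its derivative in $\varepsilon$ has one part from the arguments of $\psi$ and one from the sampling probabilities:
\[
m\sum_jq_j\,g'(-\delta_{kj})(E_{kj}-E_{kk})+m\beta\sum_jq_j\big(g(-\delta_{kj})-T\big)E_{kj}.
\]
Since $\sum_jq_j(g(-\delta_{kj})-T)=0$, we may replace $E_{kj}$ by $E_{kj}-E_{kk}$ in the second sum. This proves Eq.~(\ref{eq:var}) with $a_{kj}=m\pi_kq_j\,h(-\delta_{kj})$.

The function $g$ is convex with $g'>0$, so $h$ is strictly increasing. Since $U_1\le0$, we have $T\le g(0)$ and $h(0)>0$. Jensen's inequality gives $\e^{-\beta\E U_1}\le\E\,\e^{-\beta U_1}=1/W\le1/\pi_k$, so $\beta\,\E U_1\ge\log\pi_k$. By convexity, $T-g(-1)\ge g'(-1)(1+\E U_1)$. Hence
\[
h(-1)\le g'(-1)\big(1-\beta-\log\pi_k\big)<0 .
\]
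So $h$ has a unique zero $-\tau_k\in(-1,0)$, and $a_{kj}$ has the sign of $\tau_k-\delta_{kj}$.
\end{proof}

\subsection{Theorems for Other Losses}\label{app:ext}
\begin{proof}[Proof of Theorem \ref{thm:other}]
The triplet loss is additive in the negatives, so we may take $m=1$. As $\gamma\to\infty$, the function $a+\gamma^{-1}\log(\e^{-\gamma a}+\e^{\gamma u})$ converges uniformly to $\max\{u+a,0\}$. The lower bound of Theorem~\ref{thm:main}, with $\alpha=\e^{-\gamma a}$, therefore passes to the limit. The limiting function $F_{1/K}$ is lower semicontinuous, and the structure in Eq.~(\ref{eq:family}) attains its minimum on $[0,\Delta]$.

For general $\psi$, Lemma~\ref{lem:two} gives $f_{\rm hard}\ge\sum_k\pi_k\min_{[0,2]}F_{\pi_k}$. Fix $k$ and write $\theta=\theta_{\pi_k}$. The derivative of $\delta(1-\theta(\delta))$ is $(1-\theta)(1-\beta\theta\delta)$, which is negative for $\delta\ge1$ by Lemma~\ref{lem:exp}(c). Thus, for $\delta\ge1$, the number $\theta_1=1-(1-\theta(1))/\delta$ is at most $\theta(\delta)$.

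In the definition of $G(\theta(1),1)$, replace each value $U_i=-1$, independently, by $-\delta$ with probability $1/\delta$ and by $0$ otherwise. This preserves conditional means, so Jensen's inequality gives
\[
F_{\pi_k}(1)\le G(\theta_1,\delta)\le F_{\pi_k}(\delta).
\]
Hence $F_{\pi_k}$ has a minimizer $\delta_k\in[0,1]$. Collapsing the classes to mutually orthogonal centers with $\|\bar{\bm x}_k\|^2=\delta_k$ attains the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:landau}]
Standard NC has loss $\phi(-\Delta)$. For arbitrary features, put $t_k=\max_{j\ne k}\bar{\bm x}_k^\top\bar{\bm x}_j$. A maximum is at least an average, so Jensen's inequality gives
\begin{equation}
f_{\rm wc}\ge\phi\Big(\sum_k\pi_k\big(t_k-\|\bar{\bm x}_k\|^2\big)\Big)\ge\phi\Big(\sum_k\pi_kt_k-1\Big).
\label{eq:wc}
\end{equation}
Assume Eq.~(\ref{eq:landau}), and put $S_u=\{k:t_k>u\}$. Then
\begin{align*}
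\sum_k\pi_kt_k&=-1+\int_{-1}^1\sum_{k\in S_u}\pi_k\dd u\ \ge\ -1+\int_{-1}^1\frac{|S_u|(|S_u|-1)}{K(K-1)}\dd u\\
&=\frac{\sum_k\sum_{j\ne k}\min\{t_j,t_k\}}{K(K-1)}\ \ge\ \frac{\sum_k\sum_{j\ne k}\bar{\bm x}_j^\top\bar{\bm x}_k}{K(K-1)}\\
&=\frac{K^2\|\tilde{\bm x}\|^2-\sum_k\|\bar{\bm x}_k\|^2}{K(K-1)}\ \ge\ -\frac1{K-1}.
\end{align*}
With Eq.~(\ref{eq:wc}), this gives $f_{\rm wc}\ge\phi(-\Delta)$.

Equality forces $\|\bar{\bm x}_k\|=1$, and hence collapse. It also forces $\tilde{\bm x}=\bm0$ and $\bar{\bm x}_j^\top\bar{\bm x}_k=\min\{t_j,t_k\}$ for $j\ne k$. In particular, every row of the Gram matrix sums to zero. The row with the smallest $t_k$ gives $\min_kt_k=-1/(K-1)$. So all off-diagonal entries are at least $-1/(K-1)$, and the row sums force them all to equal this value.

Conversely, suppose that Eq.~(\ref{eq:landau}) fails for a set $S$. Then $|S|\ge2$, and we can choose $\omega$ with
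\[
\sum_{k\in S}\pi_k<\omega<\frac{|S|(|S|-1)}{K(K-1)}.
\]
Let $\bm N$ be the matrix with zero diagonal and off-diagonal entries $\mathbf 1\{j,k\in S\}-\omega$, so that $\bm 1^\top\bm N\bm 1>0$. The Gram matrix of the ETF is positive semidefinite, and its kernel is spanned by $\bm 1$. Adding $\varepsilon\bm N$ therefore makes it positive definite for small $\varepsilon>0$. Collapse the classes to unit vectors with this Gram matrix. Then $t_k=-\frac1{K-1}+\varepsilon(\mathbf 1\{k\in S\}-\omega)$, and for small $\varepsilon$,
\[
f_{\rm wc}=\phi(-\Delta)+\varepsilon\,\phi'(-\Delta)\Big(\sum_{k\in S}\pi_k-\omega\Big)+o(\varepsilon)<\phi(-\Delta).\qedhere
\]
\end{proof}

\end{document}
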